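# A Proof of the Distributed SVRG Theorem without a Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the convergence theorem of Lee, Lin and Ma for the distributed stochastic variance reduced gradient (DSVRG) method. The standard proofs bound the noise of the stochastic gradient by optimality gaps and then absorb the resulting error. We remove both steps by measuring distance to a point other than the minimizer. One iteration is then analyzed by expanding a difference of two squares and averaging two convexity inequalities. The argument proves more than the original theorem: for every step length $\eta\le 1/L$, a stage of $T$ iterations multiplies the expected gap by at most $L\eta+(1-L\eta)^2/(\mu\eta T)$.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1N\big(f_1(x)+\cdots+f_N(x)\big),\tag{1}$$

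where the data are split among $m$ machines, each holding $n=N/m$ functions. Every $f_i$ is convex with an $L$-Lipschitz gradient, and only the average $f$ has to be $\mu$-strongly convex. We write $\kappa=L/\mu$, denote the minimizer by $x^*$, and let $\Delta(x)=f(x)-f(x^*)$.

Lee, Lin and Ma [1] solve (1) by DSVRG, which runs $K$ stages of $T$ iterations each. Their main theorem [1, Theorem 1] states that for $0<\eta<\frac1{4L}$, under either of two data allocation schemes,¹

$$\mathbb E\,\Delta(\tilde x^K)\le 3\rho_0^K\,\Delta(\tilde x^0),\qquad 
\rho_0=\frac1{\mu\eta(1-4L\eta)T}+\frac{4L\eta(T+1)}{(1-4L\eta)T}.\tag{2}$$

They show that DSVRG simulates serial SVRG and then invoke a theorem of Xiao and Zhang [4], which contains all of the convergence analysis.

We prove from first principles that the same algorithm satisfies, for all $0<\eta\le\frac1L$,

$$\mathbb E\,\Delta(\tilde x^K)\le \rho^K\,\Delta(\tilde x^0),\qquad 
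\rho=\frac{(1-L\eta)^2}{\mu\eta T}+L\eta.\tag{3}$$

When $\eta<\frac1{4L}$, each term of $\rho$ is smaller than the corresponding term of $\rho_0$. Hence (3) implies (2).

The idea is a change of potential. In a stage that starts at $x_0$, we replace the usual $\|x_t-x^*\|^2$ by

$$\|x_t+\eta\nabla f(x_0)-u\|^2,\qquad u=L\eta\,x_0+(1-L\eta)\,x^*.$$

Because of the shift by $\eta\nabla f(x_0)$, the only positive quadratic term in an increment is a multiple of $\|\nabla f_i(x_t)-\nabla f_i(x_0)\|^2$. Because of the choice of $u$, it is accompanied by exactly the linear term that appears with it in the basic inequality for smooth convex functions. No error term is left to estimate. The calculation is displayed in (7) and (8) in the Appendix.

¹ We state the step-length condition and $\rho_0$ as in [4, Theorem 1] and in the revised version [2, Theorem 1] of [1], which also drops the factor 3. The sample-size condition for the first scheme reads $TK\ge qm$ in [1]. It must be $TK\le qm$, in agreement with [2], since otherwise the algorithm runs out of samples.

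## 2 Related Work

SVRG is due to Johnson and Zhang [3]. Theirs is the simplest earlier proof we know, and it is the one used in the recent exposition [5]. It inserts $\nabla f_i(x^*)$ into the stochastic gradient, splits the square in two, and removes a mean from one part. It then bounds each part by an optimality gap and absorbs one of the gaps into the progress term. The proof treats $x_0,\dots,x_{T-1}$, whereas DSVRG averages $x_1,\dots,x_T$, but running it for one more iteration yields (2). We therefore take it as the baseline.

The proof of Xiao and Zhang [4], presented again in [6], allows a regularizer and needs further estimates. Hu, Wright and Lessard [7] recover the Johnson–Zhang rate by combining the same gap bounds through a semidefinite program. Table 1 compares the arguments.

| Ingredient | Xiao–Zhang [4], used in [1] | Johnson–Zhang [3] | This paper |
|---|---|---|---|
| Uses of inequality (5) per iteration | 2 | 2 | 1 |
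| Component gradients at $x^*$ | yes | yes | no |
| $\lVert a+b\rVert^2\le2\lVert a\rVert^2+2\lVert b\rVert^2$ | yes | yes | no |
| Variance bounded by second moment | yes | yes | no |
| Descent inequality from $x_t$ to $x_{t+1}$ | yes | no | no |
| Error absorbed into the progress term | yes | yes | no |
| Factor is below 1 for large $T$ when | $\eta<\frac1{8L}$ | $\eta<\frac1{4L}$ | $\eta<\frac1L$ |

Table 1: Ingredients of the three proofs. All three also expand a squared distance, use convexity, telescope, and finish with strong convexity and Jensen's inequality.

The closest idea to ours is in Allen-Zhu's Katyusha method [8, Lemma 2.4]. He applies (5) between the iterate and the reference point, as we do. He cancels the resulting linear term by changing the algorithm, so that the iterates are pulled toward the reference point. We pull the *comparison point* toward the reference point instead, and leave the algorithm unchanged.

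Auxiliary shifted iterates are a familiar device (see, e.g., [9]), and comparison points that mix $x^*$ with iterates occur in the analysis of subgradient methods [10]. We are not aware of an earlier appearance of the potential above or of the factor in (3). The allocation schemes and the counting argument in Lemma 1 are from [1]. We include them so that the proof is complete.

## 3 Distributed SVRG

In DSVRG, all machines help to compute a batch gradient at the start of a stage. The iterative updates are then made by one machine at a time, using indices prepared in advance.

### 3.1 Data Allocation

Machine $j$ stores the functions indexed by $S_j$, where $S_1,\dots,S_m$ is a uniformly random partition of $[N]$ into sets of size $n$. It also receives the functions indexed by the $j$-th block $R_j$ of a sequence $r_1,\dots,r_Q$. This sequence is generated in one of two ways.

**Option 1.** The blocks have length $q$, and $Q=qm\ge TK$. The $r_s$ are drawn independently and uniformly from $[N]$.

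**Option 2.** The blocks have length $n$ (the last may be shorter), and $Q=TK\le N$. List $S_1,\dots,S_m$, each in uniformly random order, to obtain a uniformly random permutation $\pi_1,\dots,\pi_N$. With fresh randomness for each $s$, set $r_s=\pi_s$ with probability $1-\frac{s-1}N$, and set $r_s=\pi_{s'}$ with probability $\frac1N$ for each $s'<s$.

The algorithm consumes the blocks in order. At each update, the active machine removes a uniformly random entry from its block. When the block is empty, the next machine becomes active.

**Lemma 1.** *Under either option, the indices consumed by the algorithm are independent and uniform on $[N]$.*

*Proof.* We first show this for $r_1,\dots,r_Q$. Under Option 1 it is the definition. Under Option 2, condition on $\pi_1,\dots,\pi_{s-1}$ and $r_1,\dots,r_{s-1}$. Then $r_s$ equals each of $\pi_1,\dots,\pi_{s-1}$ with probability $\frac1N$, and equals each other index with probability $\left(1-\frac{s-1}N\right)\frac1{N-s+1}=\frac1N$. So $r_s$ is uniform and independent of its predecessors.

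The machines read the positions of this sequence in a random order that is independent of its entries. Such a reordering preserves the i.i.d. distribution. $\square$

### 3.2 Algorithm and guarantees

---

**Algorithm 1** DSVRG [1]

**Input:** initial point $\tilde x^0$, step length $\eta$, positive integers $T$ and $K$. **Output:** $\tilde x^K$.

Allocate the data by Option 1 or Option 2. Then, for $\ell=0,\dots,K-1$:

1. Set $x_0=\tilde x^\ell$. Each machine $j$ sends $\sum_{i\in S_j}\nabla f_i(x_0)$ to the center, which broadcasts $h=\nabla f(x_0)$.
2. For $t=0,\dots,T-1$, the active machine consumes an index $i_t$ and computes
$$v_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_0),\qquad x_{t+1}=x_t-\eta(v_t+h).\tag{4}$$
If its block is now empty, it hands the iterate and the running average to the next machine.
3. Set $\tilde x^{\ell+1}=\frac1T\sum_{t=1}^Tx_t$.

---

The following theorem is proved in the Appendix.

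**Theorem 1.** *Suppose $0<\eta\le\frac1L$. Under either option, Algorithm 1 satisfies*

$$\mathbb E\big[f(\tilde x^K)-f(x^*)\big]\le\left(\frac{(1-L\eta)^2}{\mu\eta T}+L\eta\right)^K\big[f(\tilde x^0)-f(x^*)\big].$$

*In particular, (2) holds whenever $0<\eta<\frac1{4L}$.*

For the parameters $\eta=\frac1{16L}$ and $T=96\kappa$ of [1, Corollary 1], we get $\rho\le\frac16+\frac1{16}<\frac14$, in place of $\frac89$. A suitable step length gives a contraction for every stage length.

**Corollary 1.** *For any $T\ge1$, the choice $\eta=\frac1L\sqrt{\frac{\kappa}{\kappa+T}}$ gives*

$$\rho=\frac{2}{1+\sqrt{1+T/\kappa}}<1.$$

*Proof.* With $\theta=L\eta$ we have $\frac\kappa T=\frac{\theta^2}{1-\theta^2}$. Hence $\rho=\frac{(1-\theta)^2}{\theta}\cdot\frac\kappa T+\theta=\frac{2\theta}{1+\theta}$. $\square$

This also recovers the constant-round regime of [1, Theorem 2], with a different step length. Suppose $\kappa\le\frac14n^{1-2\delta}$ with $0<\delta<\frac12$, and take $T=q=n$. Then $\rho\le2\sqrt{\kappa/n}\le n^{-\delta}$. Thus $K=\big\lceil\frac{\log(1/\epsilon)}{\delta\log n}\big\rceil$ stages give $\mathbb E\,\Delta(\tilde x^K)\le\epsilon\,\Delta(\tilde x^0)$, provided $K\le m$ so that the samples suffice. Each stage makes its updates on a single machine, and so costs $O(1)$ rounds and $O(n)$ gradient computations per machine. For fixed $\delta$ and $\epsilon=n^{-O(1)}$, the total number of rounds is constant.

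## Appendix

Smoothness enters only through a textbook inequality [11, Theorem 2.1.5], whose short proof we recall.

**Lemma 2.** *If $g$ is convex with an $L$-Lipschitz gradient, then for all $x,y$,*

$$\langle\nabla g(x),y-x\rangle+\frac1{2L}\|\nabla g(x)-\nabla g(y)\|^2\le g(y)-g(x).\tag{5}$$

*Proof.* By convexity and smoothness, every $w$ satisfies

$$g(x)+\langle\nabla g(x),w-x\rangle\le g(w)\le g(y)+\langle\nabla g(y),w-y\rangle+\tfrac L2\|w-y\|^2.$$

Take $w=y+\frac1L(\nabla g(x)-\nabla g(y))$ and rearrange. $\square$

The next proposition analyzes one stage.

**Proposition 1.** *Fix $x_0$ and $0<\eta\le\frac1L$. Run (4) with $h=\nabla f(x_0)$ and independent uniform indices. Then*

$$\mathbb E\,\Delta\Big(\frac1T\sum_{t=1}^Tx_t\Big)\le\rho\,\Delta(x_0).$$

*Proof.* For the analysis only, define $x_{T+1}$ by one more step of (4) with a fresh index. Let

$$\theta=L\eta\in(0,1],\qquad u=\theta x_0+(1-\theta)x^*,\qquad \Phi_t=\frac1{2\eta}\|x_t+\eta h-u\|^2.$$

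By (4), $x_{t+1}+\eta h=x_t-\eta v_t$. Expanding both squares around $x_t-u$ gives the identity

$$\Phi_{t+1}-\Phi_t=\langle v_t+h,\,u-x_t\rangle+\frac\eta2\|v_t\|^2-\frac\eta2\|h\|^2.\tag{6}$$

Let $\mathbb E_t$ denote expectation given $i_0,\dots,i_{t-1}$, so that $\mathbb E_t[v_t+h]=\nabla f(x_t)$. Discard the last term of (6), and substitute the definition of $u$ and $\eta=\theta/L$:

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\theta\Big[\langle\nabla f(x_t),x_0-x_t\rangle+\frac1{2L}\mathbb E_t\|v_t\|^2\Big]+(1-\theta)\Big[\langle\nabla f(x_t),x^*-x_t\rangle\Big].\tag{7}$$

The first bracket is at most $f(x_0)-f(x_t)$, by (5) with $(g,x,y)=(f_i,x_t,x_0)$ averaged over $i$. The second is at most $f(x^*)-f(x_t)$, by convexity. Therefore

$$\mathbb E_t\Phi_{t+1}-\Phi_t\le\theta\,\Delta(x_0)-\Delta(x_t).\tag{8}$$

Since $v_0=0$, we have $x_1+\eta h=x_0$. Strong convexity then gives

$$\Phi_1=\frac{(1-\theta)^2}{2\eta}\|x_0-x^*\|^2\le\frac{(1-\theta)^2}{\mu\eta}\Delta(x_0).$$

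Take expectations in (8) and sum over $t=1,\dots,T$. By Jensen's inequality and $\Phi_{T+1}\ge0$,

$$\mathbb E\,\Delta\Big(\frac1T\sum_{t=1}^Tx_t\Big)\le\frac1T\sum_{t=1}^T\mathbb E\,\Delta(x_t)\le\frac{\Phi_1}T+\theta\,\Delta(x_0)\le\rho\,\Delta(x_0).\qquad\square$$

*The proof of Theorem 1.* The batch gradient does not depend on the partition, so $\tilde x^\ell$ is a function of the indices consumed before stage $\ell$. Conditioned on those indices, the indices of stage $\ell$ are independent and uniform by Lemma 1. Proposition 1 gives $\mathbb E\,\Delta(\tilde x^{\ell+1})\le\rho\,\mathbb E\,\Delta(\tilde x^\ell)$, and (3) follows by induction on $\ell$.

Finally, if $\eta<\frac1{4L}$, then $(1-L\eta)^2\le\frac1{1-4L\eta}$ and $L\eta\le\frac{4L\eta(T+1)}{(1-4L\eta)T}$. Hence $\rho\le\rho_0$, which proves (2). $\square$
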